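# Selecting a Characteristic Set of Reviews from a Random Corpus: Exact Thresholds and the Limits of Greedy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Characteristic-Review Selection problem asks for at most $k$ of $n$ reviews whose mean opinion vector is closest to a target. We determine its asymptotic error on random corpora. Reviews are i.i.d. binary vectors over $m$ opinions, with independent features of bounded size and total variance $\Omega(m)$. We let $k\to\infty$ and $n/k\to\infty$ with $K=k\ln(n/k)=\Theta(m)$. The target is the corpus mean or the population mean.

The optimal error is asymptotic to $\varphi(K)/k$, where $\varphi$ is an explicit function of the covariance spectrum. A one-pass algorithm that knows the population mean and covariance comes arbitrarily close to the larger value $\Phi(K)/k$, where $\Phi(K)$ is the average of $\varphi$ over $[0,2K]$. No noise-stable algorithm improves on this value. For the population mean, neither does any algorithm that makes $k(n/k)^{o(1)}$ best-review queries. The standard `Greedy` heuristic attains $\Phi(K)/k$ when the nonzero covariance eigenvalues are equal. With skewed opinion frequencies it can be worse by an arbitrarily large factor.

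## 1. INTRODUCTION

A site with thousands of reviews of an item can display only a few. Lappas, Crovella and Terzi [15] proposed to display a set in which every opinion is about as frequent as in the whole corpus. They called this the Characteristic-Review Selection (CRS) problem. Geometrically, one looks for $k$ points whose centroid is near the centroid of all $n$.

They proved that CRS with an arbitrary target is NP-hard to approximate, and they tested several heuristics. Two quite different ones, `Greedy` and `Integer-Regression`, had similar errors. These findings do not tell us whether the heuristics are near the optimum, face a common obstacle, or can be improved. The question we address is: "How well can $k$ reviews represent a typical corpus, and how much of that accuracy can an algorithm obtain?"

We answer it for i.i.d. reviews with independent features, under the assumptions of Section 3.1. Opinions may have different frequencies, and those of one feature may be dependent. We work where $K=k\ln(n/k)$, essentially the logarithm of the number of candidate sets, is proportional to the number $m$ of opinions. For the covariance matrix $\Sigma$ of a review, define $\varphi$ and $\Phi$ by

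$$\varphi(u)=\operatorname{tr}\Sigma(I+s\Sigma)^{-1},\quad\text{where } s\ge0 \text{ solves }\ \ln\det(I+s\Sigma)-s\operatorname{tr}\Sigma(I+s\Sigma)^{-1}=2u,$$

$$\Phi(K)=\frac1{2K}\int_0^{2K}\varphi(u)\,du .$$

With errors multiplied by $k$, the following hold asymptotically with high probability.

1. The optimal error is $\varphi(K)$ (Theorem 1).
2. Two classes of algorithms cannot go below $\Phi(K)$, whatever their running time.
   - The first makes $k(n/k)^{o(1)}$ adaptive requests for the best review under an arbitrary score, with the population mean as target. It includes `Greedy` and `Integer-Regression` (Theorem 2).
   - The second changes $o(k)$ of its choices when each review is redrawn with some probability $\varepsilon\gg1/k$. It includes rounded polynomials of degree $o(k)$ (Theorem 3).
3. A new one-pass algorithm, `Lookahead`, comes arbitrarily close to $\Phi(K)$ when given the population mean and covariance. It lies in the first class, and also in the second if $\ln n=k^{o(1)}$ (Theorem 4).
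4. `Greedy`, exactly as in [15], attains $\Phi(K)$ if the nonzero eigenvalues of $\Sigma$ are equal. For other spectra it can lose any constant factor (Theorem 5).

As $K/m$ grows, $\varphi(K)/m$ decays exponentially, while $\Phi(K)/m$ decays only like $m/K$. For example, take independent, equally frequent opinions and $K=2m$. The optimum is then about 0.7% of the error of a random sample, and $\Phi(K)$ is about 6.2%. Our lower bounds are unconditional, but they do not cover all polynomial-time algorithms.

**Roadmap:** Section 2 discusses related work. Section 3 defines the model and computes the optimum. Section 4 proves the lower bounds, Section 5 analyzes the algorithms, and Section 6 concludes.

## 2. RELATED WORK

**Centroid Selection:** Lang and Skowron [14] study a similar objective for committees. Ambrus, Bárány and Grinberg [2] bound the smallest sum of $k$ vectors from a zero-sum family, and Pinasco [16] gives the sharp Euclidean constant. These are worst-case results, so they do not measure the benefit of having many candidates.

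**Sparse Regression:** The closest average-case result is due to Gamarnik and Zadik [10]. For i.i.d. standard Gaussian entries, they determine up to a constant factor how well a sum of $k$ columns can fit pure noise. We obtain exact constants for binary, non-isotropic data, both for the optimum and for algorithms. Our proof for the optimum combines a second moment with concentration, following Frieze [7].

**Barriers for Stable Algorithms:** Overlap-gap arguments began with Gamarnik and Sudan [9] and were extended to low-degree polynomials in [8]. Our ladders adapt those of Wein [18] and Bresler and Huang [5]. Our peeling resembles the computation of cores in random constraint satisfaction [1].

Sharp thresholds have been obtained from the branching overlap gap of Huang and Sellke, for Lipschitz algorithms [11] and for online submatrix selection [3]. See also [13] on projection pursuit. Huang and Sellke [12] prove that low-degree algorithms succeed with vanishing probability in several problems, and they ask for such results at branching thresholds. Theorem 3 gives both a sharp threshold and vanishing success probability for CRS. It does so by building ladders from subsets of the output.

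**Control and Sampling:** Our potential function is the Riccati solution of a linear-quadratic control problem. `Lookahead` uses the principle that $e^L$ samples suffice to simulate a law of relative entropy below $L$ [6].

## 3. PROBLEM DEFINITION

### 3.1 Preliminaries

The $m$ opinions are partitioned into *features*, each with a bounded number of opinions (two in [15]). A review is a random vector in $\{0,1\}^m$ whose features are independent. It has mean $\mu$ and covariance $\Sigma$. The matrix $\Sigma$ has bounded norm and is *block diagonal*, meaning one block per feature. We write $x_f$ for the part of a vector $x$ in feature $f$, $|x|$ for its Euclidean norm, and $\|x\|_\Sigma^2=x^T\Sigma x$.

The corpus $\mathcal R$ consists of $n$ i.i.d. reviews $R_1,\dots,R_n$. Put $L=\ln(n/k)$ and $K=kL$. **Every result assumes**

$$k\to\infty,\qquad n/k\to\infty,\qquad K=\Theta(m),\qquad \operatorname{tr}\Sigma=\Omega(m).$$

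In particular, $k=o(m)$ and $\ln n=o(m)$. The letters $c,C$ denote positive constants that may change from line to line. "W.h.p." means with probability tending to one, and $o(\cdot)$ for random quantities is meant in probability.

Let $\pi(S)$ be the mean of the reviews in $S$. Unless stated otherwise, the target $\tau$ may be either $\pi(\mathcal R)$ or $\mu$.

**Problem 1 (CRS).** *Find a nonempty set $S$ of at most $k$ reviews that minimizes $\operatorname{err}(S)=k\,|\pi(S)-\tau|^2$.*

This is the objective of [15] multiplied by $k$. Write $a_i=R_i-\mu$, $a(S)=\sum_{i\in S}a_i$ and $\mathbf e=\tau-\mu$. Since $\mathbb E\,k|\mathbf e|^2\le(k/n)\operatorname{tr}\Sigma=o(m)$, simultaneously for all $S$ we have

$$\sqrt{\operatorname{err}(S)}=\sqrt k\,|a(S)|/|S|+o(\sqrt m).\tag{1}$$

### 3.2 The two thresholds

For $s\ge0$ define

$$Q_s=(I+s\Sigma)^{-1},\qquad h(s)=\operatorname{tr}\Sigma Q_s,\qquad \psi(s)=-h'(s)=\operatorname{tr}\Sigma^2Q_s^2,$$

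$$J(s)=\ln\det(I+s\Sigma)-sh(s)=\int_0^s\big(h(v)-h(s)\big)\,dv .$$

Then $J'=s\psi$ and $\varphi(u)=h(J^{-1}(2u))$. A constant fraction of the eigenvalues of $\Sigma$ are bounded away from zero. Hence $h,\psi=\Theta(m)$ for bounded $s$, and $J^{-1}(u)=\Theta(1)$ for $u=\Theta(m)$.

Differentiating gives $\varphi'=-2/s$ and $\varphi''=4/(s^3\psi)$. So $\varphi$ and $\Phi$ decrease from $\operatorname{tr}\Sigma$, and convexity gives $\Phi(K)-\varphi(K)=\Omega(m)$.

For a *budget* $u=\Theta(m)$, put $s_0=J^{-1}(4u)$ and $h_0=h(s_0)$. The *schedule* $s(t)$ decreases from $s(0)=s_0$ to $s(1)=0$ and is defined by

$$t=\frac1{4u}\int_{s(t)}^{s_0}(h-h_0)\,ds.\tag{2}$$

Changing variables and integrating by parts, with $(sh)'=\operatorname{tr}\Sigma Q_s^2$, gives

$$\Phi(u)=\frac1{4u}\int_0^{s_0}\!sh\psi\,ds=\frac1{8u}\int_0^{s_0}\!(h^2-h_0^2)\,ds=\int_0^1\frac{h(s(t))+h_0}2\,dt=\int_0^1\!\operatorname{tr}\Sigma Q_{s(t)}^2\,dt.\tag{3}$$

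Since $\int_0^\infty\lambda^2(1+s\lambda)^{-2}ds=\lambda$, Minkowski's inequality yields

$$\Phi(K)\le(\operatorname{tr}\Sigma^{1/2})^2/(8K).\tag{4}$$

Also, $\Phi(K)\ge m\Phi(m)/K$ for $K\ge m$. In contrast, $J(s)\le m\ln(1+s\|\Sigma\|)$ gives $\varphi(K)\le\|\Sigma\|me^{-2K/m}$.

### 3.3 Basic estimates

Let $V_s(x)=x^TQ_sx$. If $Y\sim N(0,b\Sigma)$, $\beta>0$ and $s=s'+\beta b$, a Gaussian integral gives

$$\mathbb E\exp\Big(-\frac\beta2V_{s'}(x+Y)\Big)=\exp\Big(-\frac\beta2V_s(x)-\frac12\int_{s'}^sh\Big).\tag{5}$$

This identity also holds for each feature separately. Suppose that $Y$ is instead a normalized sum of $\Theta(k)$ centered reviews, with the same covariance and $b\le 1$. By Lindeberg's replacement argument, the expectation of any function of $Y_f$ with bounded third derivatives changes by $O(k^{-1/2})$.

Let $\Lambda(\theta)=\ln\mathbb Ee^{\langle\theta,a_1\rangle}=\sum_f\Lambda_f(\theta_f)$. The *tilted law* $\nu_\theta$ has density $e^{\langle\theta,a\rangle-\Lambda(\theta)}$. It has independent features, mean $\nabla\Lambda(\theta)$, and covariance of bounded norm. Boundedness of the features gives

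$$\Lambda_f\le C|\theta_f|^2,\qquad \Lambda_f=\tfrac12\|\theta_f\|_\Sigma^2+O(|\theta_f|^3),\qquad \nabla\Lambda_f=(\Sigma\theta)_f+O(|\theta_f|^2).\tag{6}$$

**Lemma 1.** *Fix a symmetric block-diagonal matrix $F$ of norm at most one. W.h.p., every set $S$ of size $1\le j\le k$ satisfies*

*(a) $|a(S)^TFa(S)/j-\operatorname{tr}F\Sigma|\le C\sqrt{mj\ln(en/j)}$;*

*(b) $|a(S)|^2\le Cjm$ and $\|a(S)\|_\Sigma^2\ge cjm$.*

*Proof.* The normalized quadratic form is a sum, over features, of independent variables of bounded subexponential norm. By Bernstein's inequality, it deviates from its mean by more than $C(\sqrt{mv}+v)$ with probability at most $2e^{-v}$. Take $v=2j\ln(en/j)=O(m)$. There are at most $e^{v/2}$ sets of size $j$, so a union bound proves (a). The case $F=I$ gives the upper bound in (b).

There are $m'=\Omega(m)$ features with an eigenvalue at least $c$. Project $a(S)/\sqrt j$ on one such eigenvector per feature. The projections are independent and have bounded fourth moments. By the Paley–Zygmund and Chernoff inequalities, a constant fraction exceed a positive constant in absolute value, except with probability $e^{-\Omega(m)}$. This suffices for a union bound over sizes $j\le c_1k$, for a small constant $c_1$.

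For $j>c_1k$, the Berry–Esseen theorem bounds the probability that a projection lies in $[-\rho,\rho]$ by $C\rho+o(1)$. Half of the projections do so with probability at most $2^{m'}(C\rho+o(1))^{m'/2}$. For small $\rho$ this is below $e^{-3K}$, and there are at most $e^{K+k}$ sets. □

By (1) and Lemma 1, there is a constant $t_0>0$ such that w.h.p. all sets smaller than $t_0k$ have error at least $\operatorname{tr}\Sigma$. Our lower bounds may therefore ignore them.

### 3.4 The optimal error

**Theorem 1.** *The optimal error is $\varphi(K)+o(m)$.*

*Proof. Lower bound.* Let $J(s)=2K$. For a set of size $j\in[t_0k,k]$, put $X=a(S)/\sqrt j$. By (5) and Lindeberg's argument,

$$\mathbb Ee^{-s|X|^2/2}=\exp\big(-K-sh(s)/2+o(m)\big).$$

For fixed $\xi>0$, the event $|X|^2\le h(s)-\xi m$ thus has probability at most $e^{-K-s\xi m/2+o(m)}$. Take a union bound over at most $e^{K+k}$ sets and apply (1).

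*Upper bound.* Fix small $\eta,\xi>0$ and let $J(s)=2(1-\eta)K$. On $k$-tuples of reviews, put $X=k^{-1/2}\sum_ia_i$. Let $\nu$ be the law whose density $w$ is proportional to $e^{-s|X|^2/2}$. Then $w=\prod_fw_f$, where each $w_f$ is a density bounded by $C$. Gaussian comparison in each feature and independence show that $|X|^2=h(s)+o(m)$ under $\nu$, and that

$$\mathbb E\,w\ln w=J(s)/2+o(m)=(1-\eta)K+o(m).$$

Let $w_A=\prod_fw_{A,f}$ be the marginal density on a set $A$ of $j$ positions. Since $w_f$ is symmetric, Han's inequality [4] and the Hoeffding decomposition give, respectively,

$$\mathbb E\,w_{A,f}\ln w_{A,f}\le\tfrac jk\,\mathbb E\,w_f\ln w_f,\qquad \operatorname{Var}w_{A,f}\le\tfrac jk\operatorname{Var}w_f .$$

For bounded $y\ge0$ and $0<\alpha\le1$, we have $y^{1+\alpha}\le y+\alpha y\ln y+C\alpha^2(y-1)^2$. This follows from Taylor's theorem and $y\ln^2y\le(y-1)^2$. For a small constant $\alpha$ we obtain

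$$\ln\mathbb E\,w_A^{1+\alpha}\le\alpha\tfrac jk\big((1-\eta)K+C\alpha m+o(m)\big)\le\alpha(1-\eta/2)jL.$$

Choose $\gamma\to0$ with $\gamma k\to\infty$ and $\gamma\gg e^{-\alpha\eta L/4}$. Call a tuple *good* if $|X|^2\le h(s)+\xi m$ and, for all $A$,

$$w_A\le e^{(1-\eta/4)|A|L+\gamma k},\qquad |a(A)|^2\le C_1|A|m .$$

By Markov's inequality, the bounds on $w_A$ fail with $\nu$-probability at most $(1+e^{-\alpha\eta L/4})^ke^{-\alpha\gamma k}=o(1)$. For large $C_1$, the bounds on $a(A)$ fail with $\nu$-probability $o(1)$, by Bernstein's inequality and $w\le e^{Cm}$.

Let $N$ be the average of $w\mathbf 1_{\rm good}$ over all $k$-subsets of the corpus. Then $\mathbb EN\to1$. For two subsets meeting in $A$, integrating out the reviews that belong only to the second replaces its weight by $w_A$. Therefore

$$\mathbb EN^2\le\sum_j\binom kj(k/n)^je^{(1-\eta/4)jL+\gamma k}=e^{o(k)},$$

and a good subset exists with probability at least $e^{-o(k)}$.

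Fix $\delta>0$. Let $\mathcal A$ consist of the corpora in which no $\lceil(1-\delta)k\rceil$ reviews extend to a good tuple. A corpus with a good subset $S$ differs from every member of $\mathcal A$ in at least $\delta k$ positions of $S$. Its convex distance from $\mathcal A$ is therefore at least $\delta\sqrt k$. Talagrand's inequality [17] states that $\Pr(\mathcal A)\Pr(\text{convex distance from }\mathcal A\ge t)\le e^{-t^2/4}$. Hence $\Pr(\mathcal A)\to0$.

So w.h.p. the corpus contains all but $\delta k$ members of a good tuple. Replace the missing members by arbitrary unused reviews. By goodness and Lemma 1, this moves $X$ by $O(\sqrt{\delta m})$. Finally, $h(s)=\varphi(K)+O(\eta m)$, and $\delta,\xi,\eta$ are arbitrary. □

## 4. HARDNESS

We first show that a set assembled from small, individually unsurprising pieces cannot beat $\Phi(K)$. We then show that both classes of algorithms produce such sets.

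### 4.1 Peelable sets

Fix small $\delta,\eta>0$ with $1/\delta$ an integer. A *block* is a set of between $\delta^2k$ and $3\delta k$ reviews.

A *test* examines the reviews of a set $P$, with $|P|\le k$, and of a disjoint block $B$. It decides whether $B$ is *surprising for $P$*. We require that, for any fixed reviews in $P$, a freshly drawn block $B$ is surprising with probability at most $e^{-(1+\eta)|B|L}$.

A set is *peelable* if it can be partitioned into $B_0,B_1,B_2,\dots$ so that $|B_0|<3\delta k$ and each later $B_i$ is a block that is not surprising for $B_0\cup\dots\cup B_{i-1}$.

**Lemma 2.** *For every $\xi>0$ there are $\delta,\eta$ and, for large $k$, a test such that w.h.p. every nonempty peelable set of size at most $k$ has error at least $\Phi(K)-\xi m$.*

*Proof.* Let $j\in[t_0k,k]$ be an integer with $|P|+|B|\le j$, and use the schedule with budget $u=jL$. Put

$$t=\frac{|P|}j,\quad b=\frac{|B|}j,\quad x=\frac{a(P)}{\sqrt j},\quad y=\frac{a(B)}{\sqrt j},\quad s=s(t),\quad s'=s(t+b).$$

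Let $\bar h$ be the average of $h$ on $[s',s]$, and let $\beta=(s-s')/b\le s_0/\delta^2$. By (2), $\beta=4u/(\bar h-h_0)$.

Let $\kappa=(\ln k)^{1/4}$. Call a set $G$ of features *admissible* if it omits at most $m/\kappa$ features and $|x_f|\le\kappa$ for all $f\in G$. Write $V^G_s$ for $V_s$ restricted to $G$. Declare $B$ surprising if, for some $j$ and some admissible $G$,

$$V^G_{s'}(x+y)-V_s^G(x)\le b\bar h-2(1+2\eta)|B|L/\beta.\tag{7}$$

For $f\in G$, the factor of $f$ in (5) is at least $e^{-O(\kappa^2)}=k^{-o(1)}$. So Lindeberg's argument changes it by a factor $1+o(1)$. The omitted features contribute $o(m)$ to $h$. Writing $D$ for the left side of (7), we get

$$\mathbb Ee^{-\beta D/2}\le e^{-\beta b\bar h/2+o(m)}.$$

By Markov's inequality, (7) has probability at most $e^{-(1+2\eta)|B|L+o(m)}$. There are $e^{o(m)}$ pairs $(j,G)$, and $|B|L=\Omega(m)$. Hence this is a test.

Now let $S$ be peelable, with $|S|=j\ge t_0k$. Its partition has at most $1+\delta^{-2}$ prefixes, and each has $|x|^2\le Cm$ by Lemma 1. Only $O(m/\kappa^2)$ features exceed $\kappa$ in some prefix, so one $G$ is admissible for all prefixes.

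Every block violates (7). Since $|B|L=bu$, each block raises the potential by at least

$$b\Big(\bar h-(1+2\eta)\frac{\bar h-h_0}2\Big)\ge b\Big(\frac{h(s(t))+h_0}2-\eta\operatorname{tr}\Sigma\Big).$$

The function $h(s(t))$ is increasing and bounded by $\operatorname{tr}\Sigma$. The potential starts nonnegative and ends at most $|a(S)|^2/j$. Summing and using (3),

$$|a(S)|^2/j\ge\Phi(u)-(\eta+6\delta/t_0)\operatorname{tr}\Sigma .$$

Since $\Phi(u)\ge\Phi(K)$, equation (1) completes the proof. □

### 4.2 Retrieval algorithms

A *retrieval algorithm* knows the review distribution, but sees the corpus only through queries. A query is an arbitrary score function of an index and a review. The answer is the not-yet-retrieved pair $(i,R_i)$ of highest score, with ties broken by smallest index. The algorithm may be adaptive and randomized, and it may output any subset of the retrieved reviews.

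For $\tau=\mu$, `Greedy` makes $k$ queries. So does `Integer-Regression` as described in [15], one per matching-pursuit iteration. Its treatment of duplicates is irrelevant, because duplicates occur with probability at most $n^2e^{-\Omega(m)}=o(1)$.

**Theorem 2.** *Let $\tau=\mu$ and $\xi>0$. A retrieval algorithm making at most $T=k(n/k)^{o(1)}$ queries has probability $o(1)$ of returning at most $k$ reviews with error below $\Phi(K)-\xi m$.*

*Proof.* Use the test of Lemma 2, fix the random seed, and assume $T\ge k$. Given the first $t$ answers, the unretrieved reviews are independent. Review $i$ is conditioned on the set of values that would have lost all $t$ queries. Let $p_{t,i}$ be the probability of this set, and put

$$H_t=\sum_{i\text{ unretrieved}}1/p_{t,i}.$$

Given also the other reviews, $i$ loses the next query with some probability $p'/p_{t,i}$, and its term then becomes $1/p'$. Otherwise its term vanishes. So $H_t$ is a nonnegative supermartingale with $H_0=n$. With probability at least $1-1/L$, we have $H_t\le nL$ for all $t$.

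Let $b=\lceil\delta k\rceil$. Fix a history with $H_t\le nL$ and a set $P$ of at most $k$ retrieved reviews. The conditional expected number of unretrieved blocks of size $b$ that are surprising for $P$ is at most

$$e^{-(1+\eta)bL}\sum_{B}\prod_{i\in B}\frac1{p_{t,i}}\le e^{-(1+\eta)bL}\Big(\frac{enL}b\Big)^b=e^{-\Omega(K)}.$$

There are at most $(T+1)(eT/k)^k=e^{o(K)}$ choices of $(t,P)$. So w.h.p. no such block ever exists.

Order the output by retrieval time. Cut it into an initial piece smaller than $b$, followed by blocks of size $b$. No block is surprising for its predecessors, so the output is peelable and Lemma 2 applies. □

### 4.3 Stable algorithms

Form $\mathcal R'$ by replacing each review of $\mathcal R$ with a fresh one, independently with probability $\varepsilon$. Run an algorithm on both corpora with the same random seed. Count the reviews selected in exactly one run, treating a review and its replacement as different. The algorithm is *stable* if this count is $o(k)$ for some $\varepsilon$ with $\varepsilon k\to\infty$. A stable algorithm may read the entire corpus.

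The scale $1/k$ cannot be lowered. Exhaustive search with target $\mu$ and fixed tie-breaking returns the same reviews with probability at least $1-2\varepsilon k$.

Low-degree algorithms are stable. Let $p(\mathcal R)\in\mathbb R^n$ be a sum of functions of at most $d=o(k)$ reviews each, with $d\ge1$ and $\mathbb E|p|^2=O(k)$. Select $\{i:p_i\ge U\}$, where $U$ is uniform on $[\frac12,1]$. For $\varepsilon=(dk)^{-1/2}$, the Hoeffding decomposition gives

$$\mathbb E|p(\mathcal R)-p(\mathcal R')|^2\le2\varepsilon d\,\mathbb E|p|^2=o(k).$$

In expectation only $O(k)$ coordinates reach $\frac12$. By Cauchy–Schwarz, $o(k)$ indices change status, and only $O(\varepsilon k)$ selected reviews are replaced.

**Theorem 3.** *For every $\xi>0$, a stable algorithm has probability $o(1)$ of returning at most $k$ reviews with error below $\Phi(K)-\xi m$.*

*Proof.* Use the test of Lemma 2. Call a set $Z$ *rigid* if $3\delta k\le|Z|\le k$ and every block $B\subseteq Z$ is surprising for $Z\setminus B$. Call an output *bad* if it has size at most $k$ and contains a rigid set. Any other output of size at most $k$ is peelable, since unsurprising blocks can be removed until fewer than $3\delta k$ reviews remain. So it suffices to prove that the probability $p$ of a bad output tends to zero.

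Given the seed, the replaced positions and the retained reviews, the two corpora are i.i.d. Hence both outputs are bad with probability at least $p^2$. Put $\Delta=\delta^2k/4$. We will show that

$$\Pr(\text{both outputs are bad and differ in at most }\Delta\text{ reviews})\le2e^{-\varepsilon\delta k/4}+o(1).\tag{8}$$

Stability then gives $p\to0$.

*Step 1: a common pool.* Let $M=3/\eta$ and fix an integer $q\ge1+4(M+2)/\delta$. Draw independent reviews indexed by $\Omega=[n]\times[q]$. Each $\sigma\in[q]^n$ defines a corpus $\Omega_\sigma=\{(i,\sigma_i):i\in[n]\}$ and an output $S(\sigma)\subseteq\Omega_\sigma$.

Take $\sigma$ uniform. Obtain $\sigma'$ by changing each coordinate, with probability $\varepsilon$, to a uniformly random different value. This realizes $(\mathcal R,\mathcal R')$.

A *ladder* is a sequence of disjoint subsets $U_0,B_1,B_2,\dots$ of $\Omega$ such that:

- $|U_0|\le2k$;
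- each $B_i$ is a block that is surprising for some subset of the union of its predecessors;
- $Mk\le\sum_i|B_i|\le(M+1)k$.

A ladder has $O(1)$ blocks. For given block sizes, there are at most $\exp(2K+L\sum_i|B_i|+O(k))$ choices of its sets and of the subsets in the second condition. Revealing the blocks in order shows that each choice succeeds with probability at most $\exp(-(1+\eta)L\sum_i|B_i|)$. So a ladder exists with probability at most $e^{-K+O(k)}=o(1)$. From now on, fix the seed and a pool with no ladder.

*Step 2: listing rigid sets.* For each bad $S(\sigma)$, build a list in phases $j=0,1,\dots,4/\delta$. In phase $j$, for as long as possible, append a rigid set $Z\subseteq\Omega$ with these two properties:

- $|Z\setminus S(\sigma)|\le j\Delta$;
- $Z$ contains at least $\delta k$ elements of $S(\sigma)$ not yet covered by the list.

Let $\mathcal L_j(\sigma)$ be the list after phase $j$. It is nonempty and has at most $1/\delta$ members. Since $j\Delta\le\delta k$, its union has at most $2k$ elements.

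Call $j<4/\delta$ *quiet* for $\sigma$ if phase $j+1$ appends nothing. At least three quarters of these $j$ are quiet. Thus any two bad outputs share at least half of the values $j$ as quiet ones.

Let $\Gamma_j$ be the graph on those $\sigma$ for which $S(\sigma)$ is bad and $j$ is quiet. Join two vertices if their outputs differ in at most $\Delta$ elements. By averaging over $j$, (8) follows once we show that $\sigma,\sigma'$ lie in one component of $\Gamma_j$ with probability at most $e^{-\varepsilon\delta k/4}$.

*Step 3: confining a component.* Fix a component $\mathcal K$. Say that a set $U$ *absorbs* $\sigma$ if $|Z\setminus U|<\delta^2k$ for every $Z\in\mathcal L_j(\sigma)$. Start with $U=U_0$, the union of the list of one vertex.

Suppose that $U$ absorbs $\sigma$, that $\sigma'$ is a neighbor, and that $Z\in\mathcal L_j(\sigma')$. Then:

- $|Z\setminus S(\sigma)|\le(j+1)\Delta\le\delta k$;
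- because $j$ is quiet, fewer than $\delta k$ elements of $Z\cap S(\sigma)$ lie outside $\bigcup\mathcal L_j(\sigma)$;
- at most $\delta k$ elements of $\bigcup\mathcal L_j(\sigma)$ lie outside $U$.

Hence $|Z\setminus U|\le3\delta k$. If $|Z\setminus U|\ge\delta^2k$, then $Z\setminus U$ is a block, and by rigidity it is surprising for $Z\cap U$. In that case add it to $U$. Treating the members of $\mathcal L_j(\sigma')$ in turn makes $U$ absorb $\sigma'$.

Continue until $U$ absorbs all of $\mathcal K$. As there is no ladder, $|U|\le(M+2)k$. Every $\sigma\in\mathcal K$ has a listed rigid set, so

$$|U\cap\Omega_\sigma|\ge3\delta k-\delta k-\delta^2k\ge\delta k.$$

*Step 4: leaving the component.* Let $\omega(\sigma)=2^{|U\cap\Omega_\sigma|}$, and let $u_i$ count the elements of $U$ with first coordinate $i$. The expectation of $\omega(\sigma')/\omega(\sigma)$ given $\sigma$ is a product over positions. Position $i$ contributes at most

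$$1+\frac{\varepsilon u_i}{q-1}-\frac\varepsilon2\mathbf 1[(i,\sigma_i)\in U].$$

For $\sigma\in\mathcal K$, the product is at most $e^{-\varepsilon\delta k/4}$. The pair $(\sigma,\sigma')$ is exchangeable, and $(y+1/y)/2\ge1$ for $y>0$. Therefore

$$\Pr(\sigma,\sigma'\in\mathcal K)\le\mathbb E\Big[\mathbf 1_{\sigma,\sigma'\in\mathcal K}\frac{\omega(\sigma')}{\omega(\sigma)}\Big]\le e^{-\varepsilon\delta k/4}\Pr(\sigma\in\mathcal K).$$

Summing over components proves (8). □

## 5. ALGORITHMS

In this section we divide the selection into a constant number $\ell$ of rounds. We assume that $\ell$ divides $k$ and $n$. This is harmless, since by Lemma 1 a constant number of extra reviews moves $a(S)/\sqrt k$ by $o(\sqrt m)$.

### 5.1 The `Lookahead` algorithm

An imbalance in a high-variance direction can be repaired late, because many reviews move the sum far in that direction. An imbalance in rare opinions must be repaired early. Accordingly, `Lookahead` measures the current imbalance in the metric $Q_s$, and lets $s$ decrease to zero.

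**Algorithm 1** The `Lookahead` algorithm

**Input:** $\mathcal R$, $k$, $\mu$, $\Sigma$, a small $\eta>0$, and an integer $\ell$.

1. Take the schedule (2) with budget $u=(1-3\eta)K$. Set $s_r=s(r/\ell)$, $\beta_r=\ell(s_{r-1}-s_r)$ and $S=\emptyset$.
2. Split the corpus into $\ell$ consecutive equal parts.
3. For $r=1,\dots,\ell$:
   - Clip each coordinate of $Q_{s_{r-1}}a(S)/\sqrt k$ to $[-k^{1/4},k^{1/4}]$. Multiply the result by $-\beta_r/\sqrt k$ to obtain $\theta$.
   - Scan part $r$ until $k/\ell$ of its reviews have been added to $S$. Add review $i$ with probability
   $$\alpha(a_i)=\min\big\{1,\exp\big(\langle\theta,a_i\rangle-\tfrac12\|\theta\|_\Sigma^2-(1-\eta)L\big)\big\}.$$
4. Return $S$.

Given the schedule, the algorithm takes one pass and $O(nm)$ arithmetic operations. We implement its coin tosses with one uniform variable per index. It is then also a retrieval algorithm with at most $k+\ell$ queries, each asking for the first remaining accepted review of the current part.

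**Theorem 4.** *For every $\xi>0$ there are $\eta,\ell$ such that w.h.p. `Lookahead` returns $k$ reviews with error at most $\Phi(K)+\xi m$. If $\ln n=k^{o(1)}$, it is also stable.*

*Proof. One round.* Clipping ensures $\|\theta\|_\infty=O(k^{-1/4})$. Suppose also that

$$|\theta|^2=O(L),\qquad \tfrac12\|\theta\|_\Sigma^2\le(1-2\eta)L.\tag{9}$$

Under $\nu_\theta$, the variable $\langle\theta,a\rangle$ has mean $\|\theta\|_\Sigma^2+o(L)$ and variance $O(L)$, by (6). So the truncation at 1 in $\alpha$ is active with $\nu_\theta$-probability $o(1)$. The law $\nu'$ of an accepted review therefore has density at most $1+o(1)$ with respect to $\nu_\theta$. The acceptance probability is $e^{-(1-\eta)L+o(L)}\gg k/n$, so the round fills its quota w.h.p. For the analysis, we may thus extend each part by infinitely many fresh reviews.

The density of $\nu'$ tends to 1 in $L^2(\nu_\theta)$. By Cauchy–Schwarz and (6), the mean of $\nu'$ is $\Sigma\theta+o(\sqrt L)$ in norm. Its covariance has bounded norm, and its diagonal blocks are uniformly within $o(1)$ of those of $\Sigma$. Round $r$ therefore adds

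$$(\sqrt k/\ell)\,\Sigma\theta+W_r+o(\sqrt m)$$

to $a(S)/\sqrt k$, where $\sqrt k\,W_r$ is a centered sum of $k/\ell$ independent draws from $\nu'$.

Given the past, $W_r$ has covariance of bounded norm, and its coordinates have bounded fourth moments. For block-diagonal $F$ of bounded norm,

$$W_r^TFW_r=\operatorname{tr}(F\Sigma)/\ell+o(m),\tag{10}$$

because the mean has this form and the variance is $O(m^2/k+m)$.

*Induction over rounds.* Let $M_r=Q_{s_r}a(S)/\sqrt k$ after round $r$. We claim that (9) holds w.h.p. in every round, and that

$$M_r=\sum_{j\le r}Q_{s_j}W_j+o(\sqrt m).\tag{11}$$

The first round has $\theta=0$, so both claims hold there. Assume them before round $r\ge2$.

By the fourth-moment bound, the sum in (11) for $M_{r-1}$ has expected squared distance $O(m/\sqrt k)$ from the clipping cube. So clipping moves $M_{r-1}$ by $o(\sqrt m)$. Cross terms between different $W_j$ are $o(m)$, by the covariance bound. Hence (10) gives $|\theta|^2=O(L)$ and

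$$k\|\theta\|_\Sigma^2=\frac{\beta_r^2}\ell\sum_{1\le j<r}\psi(s_j)+o(m).$$

By (2) and $\psi=\Theta(m)$, we have $s_{j-1}-s_j=O(\ell^{-1/2})$. Thus $\ell^{-1}\sum_{1\le j<r}\psi(s_j)$ is at most $1+O(\ell^{-1/2})$ times

$$\int_0^{(r-1)/\ell}\psi(s(t))\,dt=\frac{(h(s_{r-1})-h_0)^2}{8u}.$$

Equation (2) also gives $\beta_r\le4u/(h(s_{r-1})-h_0)$. So $k\|\theta\|_\Sigma^2\le2u(1+O(\ell^{-1/2}))+o(m)$, which proves (9) for large $\ell$. After the round, $a(S)/\sqrt k$ equals

$$(I+s_{r-1}\Sigma)M_{r-1}-(s_{r-1}-s_r)\Sigma M_{r-1}+W_r+o(\sqrt m).$$

Multiplying by $Q_{s_r}$ proves (11).

Since $s_\ell=0$, the final error is $\ell^{-1}\sum_{j=1}^\ell\operatorname{tr}\Sigma Q_{s_j}^2+o(m)$. By monotonicity and (3), this is at most $\Phi(u)+\operatorname{tr}\Sigma/\ell+o(m)$. Finally, $\Phi(u)\le\Phi(K)/(1-3\eta)$. Take $\eta$ small and then $\ell$ large.

*Stability.* Let $\varepsilon=k^{-1/2}$. Suppose that before some round the two selections differ in at most $k^{1-\gamma}$ reviews, where $0<\gamma\le1$. Lemma 1 gives $|\theta-\theta'|=O(\sqrt{k^{-\gamma}L})$.

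Let $z$ be the difference between the exponents in the two acceptance rules $\alpha,\alpha'$. Under $\nu_\theta$, its mean and subgaussian parameter are $O(k^{-\gamma/2}L)=O(k^{-\gamma/3})$. Therefore

$$\mathbb E|\alpha-\alpha'|\le\mathbb E\,\alpha(e^{|z|}-1)=O(k^{-\gamma/3})\,\mathbb E\alpha .$$

Ignoring quotas, list the positions accepted by at least one run. Each is independently replaced, or accepted by only one run, with probability $O(k^{-\gamma/3})$. W.h.p. at most $k^{1-\gamma/4}$ of the first $2k$ listed positions are of this kind. So after the round, the selections differ in at most $k^{1-\gamma/5}$ reviews. Induction over the $\ell$ rounds proves stability. □

### 5.2 The `Greedy` algorithm

For $k$ steps, `Greedy` adds the unused review that brings the mean closest to $\tau$. It rescans the same corpus, so its steps are dependent. We handle this by showing that its immediate progress uses up almost all of the choice that the corpus offers. Its motion in every other direction is then that of a random sample.

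Let $X(t)=a(S)/\sqrt k$ after $\lfloor tk\rfloor$ steps.

**Lemma 3.** *Fix a symmetric block-diagonal matrix $F$ of norm at most one. Uniformly in $t\in[0,1]$,*

$$X(t)^TFX(t)=t\operatorname{tr}F\Sigma-2\sqrt{2K}\int_0^t\frac{X^TF\Sigma X}{\|X\|_\Sigma}\,dt'+o(m),$$

*where the integrand is zero when $X=0$.*

*Proof.* Fix a small $\delta=1/\ell$. Constants $c,C$ below do not depend on $\delta$. Put $t_r=r\delta$, $x_r=X(t_r)$ and $Y_r=x_r-x_{r-1}$. Define $d_1=0$ and

$$d_r=-\sqrt{2K}\,x_{r-1}/\|x_{r-1}\|_\Sigma\qquad(r\ge2).$$

By Lemma 1, both $|X(t)|$ and $\|X(t)\|_\Sigma$ are $\Theta(\sqrt{tm})$ for $t\ge\delta$. Within a round, $X$ moves by $O(\sqrt{\delta m})$.

Let $m_0=\lfloor mk^{-1/3}\rfloor$. Let $\hat x$ be $x$ with its $m_0$ features of largest norm set to zero, and put $\zeta(x)=|x-\hat x|$. Then $\zeta$ is a norm and $|\hat x_f|^2\le|x|^2/m_0$. Write

$$z_r=\zeta(x_r)^2/t_r,\qquad A_\rho=\delta\sum_{1\le r<\rho}z_r .$$

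*Step 1: progress.* Consider any set $P$ with $\delta k\le|P|<k$ that satisfies the bounds of Lemma 1(b). Put $x=a(P)/\sqrt k$ and $\theta=-(1-\delta)\sqrt{2L}\,\hat x/\|x\|_\Sigma$. By (6) and Chebyshev's inequality, with $\nu_\theta$-probability tending to one the density of $\nu_\theta$ is at most $e^{(1-\delta)L}$ and

$$\langle x,a\rangle\le-(1-\delta)\sqrt{2L}\,\|\hat x\|_\Sigma^2/\|x\|_\Sigma+o(\sqrt{Lm}).\tag{12}$$

The expected number of reviews outside $P$ that satisfy (12) is therefore at least $ke^{\delta L}/4\gg K$. By Chernoff's inequality and a union bound, w.h.p. every such $P$ has at least $2k$ of them. By Lemma 1, fewer than $k$ reviews have $\langle\mathbf e,a\rangle<-C|\mathbf e|\sqrt{m/k}$.

After $j$ steps, `Greedy` minimizes

$$\langle x-(j+1)\mathbf e/\sqrt k,\,a\rangle+|a|^2/(2\sqrt k).$$

All reviews have $|a|^2=\operatorname{tr}\Sigma+o(m)$ by Lemma 1(a), and $|\mathbf e|\sqrt m=o(\sqrt{Lm})$. So for the chosen review, this inner product is bounded by the right side of (12).

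Sum these bounds over a round $r\ge2$ and divide by $\sqrt k$. The terms involving $\mathbf e$ total $o(m)$, by summation by parts and Lemma 1. The remaining terms on the left total

$$\langle x_{r-1},Y_r\rangle+\tfrac12\Big(|Y_r|^2-\sum|a|^2/k\Big)=\langle x_{r-1},Y_r\rangle+O(\delta^{3/2}m).$$

On the right, use $\|\hat x\|_\Sigma^2\ge\|x\|_\Sigma^2-C\zeta(x)^2$ and $|x-x_{r-1}|\le C\sqrt{\delta m}$. Multiplying by $-\sqrt{2K}/\|x_{r-1}\|_\Sigma$ gives

$$\langle d_r,Y_r\rangle\ge2\delta K-C\delta\big(m\sqrt{\delta/t_{r-1}}+z_{r-1}\big).\tag{13}$$

*Step 2: the available choice.* Fix disjoint index sets for $\rho$ rounds, and a rule that computes a vector $v_r$ from the reviews of earlier rounds. The exponential of

$$\sum_{r\le\rho}\big(\langle v_r,Y_r\rangle-\delta k\Lambda(v_r/\sqrt k)\big)$$

has mean one. There are at most $e^{t_\rho K+o(m)}$ choices of index sets. So w.h.p. this sum is at most $t_\rho K+o(m)$ for all $\rho$, all choices, and all rules in any prescribed family of size $e^{o(m)}$. In particular, this holds for the sets that `Greedy` chooses.

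For $|v|^2=O(m)$, equation (6) gives $k\Lambda(v/\sqrt k)\le\frac12\|v\|_\Sigma^2+C\zeta(v)^2+o(m)$. Take $v_r=d_r+g_r$, where $g_r$ comes from such a family and $|g_r|^2=O(m)$. For $r\ge2$ we have $\|d_r\|_\Sigma^2=2K$ and $\zeta(d_r)^2\le Cz_{r-1}$. Subtracting (13) leaves

$$\sum_{r\le\rho}\langle g_r,\,Y_r-\delta\Sigma d_r\rangle\le C\Big(\delta\sum_{r\le\rho}|g_r|^2+\sqrt\delta\,m+A_\rho\Big).\tag{14}$$

*Step 3: the imbalance is spread over many features.* There are $e^{o(m)}$ integer vectors of squared norm $O(m/\delta)$ supported on at most $m_0$ features. So we may take all $g_r$ equal to the integer rounding of $g=c(x_\rho-\hat x_\rho)/t_\rho$. Rounding moves $g$ by $o(\sqrt m)$. We have

$$\langle g,x_\rho\rangle=cz_\rho,\qquad t_\rho|g|^2=c^2z_\rho,\qquad \delta\sum_{r\le\rho}|g^T\Sigma d_r|\le C|g|\,\delta\sum_{r\le\rho}\zeta(d_r)\le Cc\sqrt{z_\rho A_\rho}.$$

For small $c$, (14) gives $z_\rho\le C(\sqrt\delta\,m+A_\rho)$. The discrete Grönwall inequality yields $A_\ell\le C\sqrt\delta\,m$.

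*Step 4: the equation.* Now take $g_r=\pm\delta^{1/4}Fx_{r-1}$ in (14). This gives

$$\Big|\sum_{r\le\rho}\langle Fx_{r-1},\,Y_r-\delta\Sigma d_r\rangle\Big|\le C\delta^{1/4}m .$$

Lemma 1(a) gives $Y_r^TFY_r=\delta\operatorname{tr}F\Sigma+O(\delta^{3/2}m)$. Telescoping,

$$x_\rho^TFx_\rho=t_\rho\operatorname{tr}F\Sigma+2\delta\sum_{r\le\rho}x_{r-1}^TF\Sigma d_r+O(\delta^{1/4}m).$$

Replacing the sum by the integral, and passing to times within a round, costs $O(\sqrt\delta\,m)$. Since $\delta$ is arbitrary, the lemma follows. □

**Theorem 5.** *(a) If the nonzero eigenvalues of $\Sigma$ are all equal, `Greedy` has error $\Phi(K)+o(m)$.*

*(b) For every constant $A$, there is a model with independent opinions, satisfying the assumptions of Section 3.1, in which w.h.p. `Greedy` has error at least $A\,\Phi(K)$.*

*Proof.* By Lemma 1, the paths $X^TFX/m$ are bounded and asymptotically equicontinuous. Along subsequences on which the normalized parameters converge, their limits satisfy the equation of Lemma 3 exactly. So it suffices to analyze the exact equations.

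(a) Let $\Sigma$ have rank $d$ and nonzero eigenvalue $\lambda$. The vector $X$ lies in the range of $\Sigma$, so $v=|X|^2$ satisfies

$$v'=\lambda d-2\sqrt{2K\lambda v},\qquad v(0)=0 .$$

The solution is unique, because the right side decreases in $v$. Substituting $v=\lambda d^2w^2/(8K)$ gives $-\ln(1-w)-w=4Kt/d$. Hence $w(1)=\lambda s_0/(1+\lambda s_0)$, where $J(s_0)=4K$. Evaluating the second integral in (3) gives $\Phi(K)=\lambda d^2w(1)^2/(8K)=v(1)$.

(b) Fix a small $p>0$. Let $pm$ opinions have frequency $\frac12$, let the others be rare with variance $p^2$, and take $K\sim m/p$. By (4), $\Phi(K)\le p^3m$.

With $F=\Sigma$, the function $y=\|X\|_\Sigma^2$ satisfies $y'\ge pm/16-\sqrt{Ky/2}$. Hence

$$y(t)\ge\min\{tpm/32,\ p^3m/512\}.$$

It follows that $\beta(t)=\sqrt{2K/y(t)}\le8/(p\sqrt t)+32/p^2$. So $p^2\int_0^1\beta$ is bounded by an absolute constant.

Now let $F$ be the projection on the rare opinions. Then $v=X^TFX$ satisfies

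$$v'=(1-p)p^2m-2p^2\beta v .$$

Thus $v(1)\ge cp^2m$ for an absolute constant $c$. The ratio of the error to $\Phi(K)$ is at least $c/p-o(1)$, which exceeds $A$ for small $p$. □

### 5.3 The `Random` algorithm

**Observation 1.** *The best of $e^{o(m)}$ random $k$-subsets has error $\operatorname{tr}\Sigma+o(m)=\varphi(0)+o(m)$.*

This follows from the Bernstein bound in the proof of Lemma 1 and a union bound. So `Iterative-Random` [15] needs exponentially many samples to gain a constant factor over a single one.

## 6. CONCLUSIONS

For random corpora with independent features and $k\ln(n/k)=\Theta(m)$, one curve describes CRS. Random sampling achieves $\varphi(0)$, and the best set achieves $\varphi(K)$. The average of $\varphi$ over $[0,2K]$ is the exact limit for retrieval algorithms with $k(n/k)^{o(1)}$ queries and target $\mu$. It is also a lower bound for stable algorithms, and is tight for them when $\ln n=k^{o(1)}$. `Greedy` reaches this limit for a flat spectrum, but can be far from it when some opinions are much rarer than others. Dependence between features, general personalized targets, and hardness for all polynomial-time algorithms remain open.
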